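\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}

\title{Critical bandwidths for all even moments of the level density of banded matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olver and Swan showed that the fourth moment of the normalised level density of an $N\times N$ real symmetric banded matrix has critical points at bandwidths $\sqrt{3N/2}$ and $\frac25N$, and asked about higher moments. We treat the $2k$th moment for every fixed $k\ge2$. The entries are independent, centred and of unit variance, with bounded $2k$th moments and a common fourth moment greater than $2$. Apart from bandwidths within a constant of $1$ or $N$, critical points occur on exactly two scales. Those on the first lie at $\gamma_k\sqrt N+O(1)$, with $\gamma_k$ in closed form. Those on the second lie asymptotically between $\frac1{30}N$ and $\frac25N$, and reach $\frac25N$ only for $k=2$; we prove that their limiting position is unique for $k\le5$. For complex Gaussian entries the first scale is $N^{1/3}$ instead of $\sqrt N$.
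\end{abstract}

\section{Introduction}

The Poisson/Gaudin--Mehta conjecture predicts that the local eigenvalue statistics of an $N\times N$ random banded matrix change character when the bandwidth passes $\sqrt N$. Olver and Swan \cite{OS} looked for a trace of this scale in the moments of the level density.

\begin{definition}
Let $(h_{ij})$ be an $N\times N$ real symmetric matrix whose entries $h_{ij}$, $i\le j$, are independent with mean $0$ and variance $1$. The \emph{real symmetric banded (RSB) Wigner matrix} $H_b$ of bandwidth $b$ is obtained by setting to zero the entries with $|i-j|\ge b$. Its \emph{normalised level density} $\sigma_{N,b}$ is its mean spectral measure, rescaled to have mass $1$ and variance $1$.
\end{definition}

\begin{proposition}[\cite{OS}]
If the first four moments of the entries are those of a standard Gaussian, the fourth moment $m_4(\sigma_{N,b})$ has critical points at $b=\sqrt{3N/2}+o(\sqrt N)$ and $b=\frac25N+o(N)$.
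\end{proposition}

The proof evaluates $m_4$ exactly for $b\le N/2$. The first question left open in \cite{OS} is whether higher moments behave in the same way, and simulations there show critical points near the same two places. We prove that both scales persist for every even moment, while the constants depend on the moment.

Since $b$ is an integer, we put
\[
\Delta(b)=m_{2k}(\sigma_{N,b+1})-m_{2k}(\sigma_{N,b})
\]
and call $b$ a \emph{critical point} if $\Delta(b-1)\Delta(b)\le0$. Let $U_1,U_2,\dots$ be independent and uniform on $[-1,1]$, and set
\begin{equation}\label{rk}
\begin{gathered}
q_n=\mathbb P(|U_1+\dots+U_{n-1}|\le1)=\frac1\pi\int_{-\infty}^\infty\Big(\frac{\sin\xi}{\xi}\Big)^nd\xi,\\
r_k=\binom{2k}{k}^{-1}\sum_{n=1}^k\binom{2k}{k-n}q_n .
\end{gathered}
\end{equation}
Thus $q_1,\dots,q_5=1,1,\frac34,\frac23,\frac{115}{192}$. For off-diagonal entries with fourth moment $3+\kappa$, define
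\[
\alpha_k=(k+1)r_k-k+\kappa\,\frac{k(k-1)}{k+2},\qquad \beta_k=k-2r_k,\qquad \gamma_k=\sqrt{\alpha_k/\beta_k}.
\]
We shall see that $\beta_k>0$ for all $k\ge2$, and that $\alpha_k>0$ whenever $\kappa>-1$.

\begin{theorem}\label{main}
Fix $k\ge2$. Suppose that $\E h_{ij}^4=3+\kappa$ for $i<j$, that $\E h_{ij}^{2k}\le\mu$ for $i\le j$, and that $\alpha_k>0$. There are a constant $K=K(k,\kappa,\mu)$ and a finite set $\mathcal C_k$, depending only on $k$, such that for large $N$ every critical point of $m_{2k}(\sigma_{N,b})$ in $K\le b\le N-K$ is of one of the following two kinds.
\begin{enumerate}
\item $|b-\gamma_k\sqrt N|\le K$. There is a local minimum of this kind. If the entries are identically distributed, $\Delta$ changes sign exactly once in this range.
\item $b=cN+o(N)$ with $c\in\mathcal C_k$. There is a local maximum of this kind. Every $c\in\mathcal C_k$ satisfies
\begin{equation}\label{window}
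\max\Big\{\frac1{30},\ \frac{\beta_k}{(k-1)r_k}\Big\}\le c\le\frac25,
\end{equation}
and $c<\frac25$ if $k\ge3$. For $k\le5$ the set $\mathcal C_k$ is a single point $c_k$ and $b=c_kN+O(1)$; if moreover the entries are identically distributed, $\Delta$ changes sign exactly once there.
\end{enumerate}
If instead $\alpha_k<0$, the same holds except that there are no critical points of the first kind.
\end{theorem}

The first few constants are as follows.
\[
\begin{array}{c|cccc}
k&2&3&4&5\\\hline
r_k&5/6&87/80&136/105&7915/5376\\
\gamma_k^2\ \ (\kappa=0)&3/2&18/11&65/37&2061/1105\\
\beta_k/((k-1)r_k)&2/5&11/29&37/102&1105/3166
\end{array}
\]
For $k=2$ the two bounds in \eqref{window} coincide, and $\kappa=0$ gives Proposition 1 with errors $O(1)$. For $k=3$ we find $c_3=0.382\ldots$. For $k\ge6$ we do not prove that $\mathcal C_k$ is a single point.

Theorem \ref{main} is proved in Section \ref{global}. Section \ref{other} shows that the exponent $\frac12$ can change. It becomes $\frac13$ for complex Gaussian entries. For identically distributed subexponential entries with $\kappa>-1$, it exceeds $\frac12$ when $k$ grows like a small power of $N$.

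\section{Previous Results}

\subsection{Local statistics}
The transition at $\sqrt N$ has recently been established for several models. Yau and Yin \cite{YY} proved delocalisation and bulk universality for $b\ge N^{1/2+\varepsilon}$, and Erd\H os and Riabov \cite{ER} extended this to general entries and profiles in both symmetry classes. Drogin \cite{D} proved localisation on the scale $b^2$. Fan and Zou \cite{FZ} obtained Poisson statistics for real Gaussian block banded matrices with $b^2\log N\ll N$. We do not use these results.

\subsection{Global statistics}
The level density converges to the semicircle law when $1\ll b\ll N$, and to a different law when $b/N\to c\in(0,1)$ \cite{BMP,MPK}. The journal version of \cite{OS} compares the rates $1/b$ and $b/N$ at which the fourth moment converges, for periodic and non-periodic bands. We know of no earlier result locating the critical points of a higher moment.

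The walk counts behind our $1/b$ correction are known. They give the $1/N$ correction for Wigner matrices in Enriquez and M\'enard \cite{EM}, and they count labelled maps on the projective plane in Chapuy and Do\l\k ega \cite{CD}. The main new work concerns the boundary, which leads to random trees confined between two walls. Bouttier, Di Francesco and Guitter \cite{BDG} solved such models with nearest-neighbour steps by exploiting their integrability. Our steps are uniform, and the generating function turns out to satisfy the Volterra lattice equation, to which we apply the classical scattering method \cite{KvM}. We also use an entropy bound for trees in the manner of Csikv\'ari and Lin \cite{CL}.

\section{Matrix Model}\label{model}

Write $d=2b-1$ and $X_k(b)=\E\tr H_b^{2k}$. Then
\begin{equation}\label{m2k}
X_1=Nd-\frac{d^2-1}{4},\qquad m_{2k}(\sigma_{N,b})=\frac{N^{k-1}X_k}{X_1^k}.
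\end{equation}
The quantity $X_k$ is a sum over closed walks of $2k$ steps, each step shorter than $b$. The weight of a walk is the expected product of the entries along it. Only walks using every edge, loops included, at least twice contribute, and these have at most $k+1$ vertices.

Walks with $k+1$ vertices have weight $1$. Up to relabelling, they are the contours of the $C_k=\frac1{k+1}\binom{2k}k$ rooted plane trees with $k$ edges. A walk with $k$ vertices either uses $k$ edges twice each, or covers a tree and uses one edge four times. Hence the weights of all walks with at least $k$ vertices are determined by $\kappa$.

For a tree $\Gamma$ with $k$ edges, let $V_\Gamma(L)$ be the volume of the set of $x\in[0,L]^{k+1}$ with $|x_u-x_v|\le1$ on every edge $uv$. Let $T_k(L)$ be the sum of $V_\Gamma(L)$ over rooted plane trees. Choose such a tree uniformly, give its edges independent increments uniform on $[-1,1]$, and let $R_k=\max x_v-\min x_v$ be the range of the resulting labels. Then
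\begin{equation}\label{TR}
T_k(L)=2^kC_k\E(L-R_k)_+,\qquad T_k'(L)=2^kC_k\,\mathbb P(R_k\le L).
\end{equation}
For $c\in(0,1]$ and $L=1/c$, put
\[
M_k(c)=\frac{L^{k-1}T_k(L)}{(2L-1)^k},\qquad D_k(L)=L(2L-1)T_k'(L)-(2L+k-1)T_k(L).
\]
The function $M_k(c)$ is the limit of $m_{2k}$ as $b/N\to c$, and
\begin{equation}\label{MD}
(\log M_k)'(c)=-\frac{L\,D_k(L)}{(2L-1)T_k(L)} .
\end{equation}
We define $\mathcal C_k=\{c\in(0,1):D_k(1/c)=0\}$.

Finally we check the signs of the constants. By \eqref{rk},
\begin{equation}\label{alpha}
C_k\alpha_k=\sum_{n=2}^k\binom{2k}{k-n}q_n+\kappa\binom{2k}{k-2}\ge(1+\kappa)\binom{2k}{k-2}.
\end{equation}
Since $q_n\le1$ and $\binom{2k}k\ge4^k/(2\sqrt k)$, we also have
\begin{equation}\label{beta}
r_k\le\sqrt k-\tfrac12,\qquad \beta_k\ge(\sqrt k-1)^2 .
\end{equation}

\section{Critical behaviour on the global scale}\label{global}

The boundary enters through the mean range, which can be computed exactly.

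\begin{lemma}\label{range}
For every $k\ge1$, $\E R_k=r_k$.
\end{lemma}

The second lemma describes the limiting moments.

\begin{lemma}\label{sign}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] $D_k(L)\ge k(L-1)^2/3$ for $1<L\le2$.
\item[(b)] $D_k(L)>0$ for $2<L\le\frac52$, except that $D_2(\frac52)=0$.
\item[(c)] $D_k(L)<0$ if $L>(k-1)r_k/\beta_k$ or $L\ge30$.
\item[(d)] $D_k$ has finitely many zeros in $L>1$. For $k\le5$ it has exactly one, which is simple and lies in $[\frac52,3)$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in the appendix. We now relate them to finite matrices.

\begin{lemma}\label{count}
Let $\Gamma$ be a connected multigraph with $v$ vertices, and let $w=b-1\ge1$. Let $n_\Gamma(N,b)$ count the labellings of its vertices by $\{0,\dots,N-1\}$ in which adjacent labels differ by at most $w$.
\begin{enumerate}
\item[(a)] For each integer $j\ge0$, $n_\Gamma$ is a polynomial in $(N,b)$ of degree at most $v$ on the region $jw\le N\le(j+1)w$.
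\item[(b)] For $N\ge(v-1)w$ we have $n_\Gamma=NP_\Gamma(d)-Q_\Gamma(d)$, with polynomials of degrees at most $v-1$ and $v$. For complex $|d|\ge4v^2$,
\[
|P_\Gamma(d)|\le Cv|d|^{v-1},\qquad|Q_\Gamma(d)|\le Cv^2|d|^v,
\]
where $C$ is an absolute constant.
\end{enumerate}
The same statements hold if only injective labellings are counted.
\end{lemma}

\begin{proof}
Write $N=jw+\rho$ with $0\le\rho\le w$, and divide each label by $w$ with remainder. All the constraints, including injectivity, depend only on the quotients, the weak ordering of the remainders, and which remainders are less than $\rho$. Therefore
\[
n_\Gamma=\sum_{1\le p+q\le v}c_{pq}\binom\rho p\binom{w-\rho}q,
\]
where the $c_{pq}\ge0$ depend only on $\Gamma$ and $j$. This proves (a).

A labelling by integers has range $R\le(v-1)w$. If $N\ge(v-1)w$, exactly $N-R$ of its translates fit in $\{0,\dots,N-1\}$. So $n_\Gamma=NP_\Gamma-Q_\Gamma$, where $P_\Gamma$ and $Q_\Gamma$ depend only on $w$. Put $F_j(w)=n_\Gamma(jw,w+1)=\sum_{q\ge1}c_{0q}\binom wq$. Then
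\[
P_\Gamma=(F_{v+1}-F_v)/w,\qquad Q_\Gamma=vwP_\Gamma-F_v
\]
are polynomials of the stated degrees. For complex $w$ and $w'=\lceil|w|\rceil+v$, positivity of the $c_{0q}$ gives $|F_j(w)|\le F_j(w')\le jw'(2w'+1)^{v-1}$. The bounds follow.
\end{proof}

\begin{lemma}\label{narrow}
Suppose that the entries are identically distributed. For $2\le b\le N/k$,
\[
m_{2k}(\sigma_{N,b})=C_k\,\Phi_k(1/d,\,d/N),
\]
where $\Phi_k$ is a rational function independent of $N$, analytic at the origin, and
\[
\Phi_k(x,y)=1+\alpha_kx+\tfrac14\beta_ky+O(|x|^2+|y|^2).
\]
\end{lemma}

\begin{proof}
Group the walks into classes up to relabelling. Lemma \ref{count} gives $X_k=NP(d)-Q(d)$ with $\deg P\le k$ and $\deg Q\le k+1$. By \eqref{m2k} we may take
\begin{equation}\label{Phi}
\Phi_k(x,y)=\frac{x^kP(1/x)-y\,x^{k+1}Q(1/x)}{C_k\big(1-\frac14y(1-x^2)\big)^k}.
\end{equation}
Only trees contribute to the leading coefficient of $Q$, which is the sum of the ranges of their labellings. By Lemma \ref{range}, $Q=\frac12C_kr_kd^{k+1}+O(d^k)$.

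To find $P$, let $\mathsf C(u)=\sum C_ju^j$. Consider a closed walk of $2n$ steps whose class is invariant under cyclic shifts. Insert tree contours at its $2n$ corners to reach length $2k$, and choose a starting point. The number of resulting classes is
\begin{equation}\label{decor}
\frac{2k}{2n}\,[u^{k-n}]\,\mathsf C(u)^{2n}=\binom{2k}{k-n}.
\end{equation}

First take Gaussian entries with variance $2$ on the diagonal. Wick's formula expresses $X_k$ as the sum of $n_\Gamma$, without injectivity, over all gluings of the sides of a $2k$-gon in pairs, orientable or not. The gluings with $k+1$ vertices are the plane trees, and each has $P_\Gamma=d^k$. Those with $k$ vertices are the one-face maps on the projective plane. Each is a cycle of some length $n\ge1$, traversed twice in the same direction, with trees attached. There are $\binom{2k}{k-n}$ of them by \eqref{decor}, and each has $P_\Gamma=q_nd^{k-1}+O(d^{k-2})$.

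Passing to our entries changes the weights of just two kinds of walks with at least $k$ vertices. A loop used twice now has weight $1$ instead of $2$, and an edge used four times has weight $3+\kappa$ instead of $3$. These classes are counted by \eqref{decor} with $n=1$ and $n=2$, and each has $P_\Gamma=d^{k-1}+O(d^{k-2})$. By \eqref{alpha},
\[
P=C_kd^k+C_k\alpha_kd^{k-1}+O(d^{k-2}).
\]
Substituting in \eqref{Phi} proves the lemma.
\end{proof}

\begin{lemma}\label{wide}
Fix $\varepsilon>0$. Uniformly for $\varepsilon N\le b\le N-1$, with $c=b/N$,
\[
N\log\frac{m_{2k}(\sigma_{N,b+1})}{m_{2k}(\sigma_{N,b})}=(\log M_k)'(c)+O\Big(\frac{1-c}N\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal V_k(c)=c^{k+1}T_k(1/c)$, the sum of the tree volumes in $[0,1]^{k+1}$ with steps at most $c$. Then $X_k(b)=N^{k+1}\mathcal V_k(c)+O(N^k)$.

The difference $X_k(b+1)-X_k(b)$ is a sum over walks using one of the $N-b$ edges of length $b$. Those with at most $k$ vertices contribute $O((N-b)N^{k-2})$. For trees, we make an error of the same order by dropping injectivity or by overcounting labellings with two edges of length $b$.

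Now fix an edge of a tree and its position $(i,i+b)$. The number of labellings of the other vertices is $N^{k-1}$ times the corresponding volume, up to $O(N^{k-2})$, and this volume is Lipschitz in $i/N$. Summing over $i$, edges and orientations gives
\[
X_k(b+1)-X_k(b)=N^k\mathcal V_k'(c)+O((N-b)N^{k-2}),\qquad \mathcal V_k'(c)=O(1-c).
\]
Hence $N\log(X_k(b+1)/X_k(b))=(\log\mathcal V_k)'(c)+O((1-c)/N)$. The same holds for $k=1$, and $M_k=\mathcal V_k/\mathcal V_1^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Narrow bands.} Suppose first that the entries are identically distributed. Put $x=1/d$, $y=d/N$, $f(d)=\Phi_k(x,y)$, and $\Theta=d\,\partial_d=y\partial_y-x\partial_x$. By Lemma \ref{narrow},
\begin{equation}\label{Theta}
\begin{aligned}
\Theta f&=-\alpha_kx+\tfrac14\beta_ky+O(x^2+y^2),\\
\Theta^2f&=\alpha_kx+\tfrac14\beta_ky+O(x^2+y^2).
\end{aligned}
\end{equation}
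Consider $K\le b\le\varepsilon N$, with $K$ large and $\varepsilon<\frac1{30}$ small. If $\alpha_k<0$, then $\Theta f>0$ throughout. If $\alpha_k>0$, then $\Theta^2f>0$, so $\Theta f$ increases from negative to positive values and has exactly one zero. At the zero $x\asymp y\asymp N^{-1/2}$, and \eqref{Theta} gives $d=2\gamma_k\sqrt N+O(1)$. Thus $\Delta$ changes sign exactly once, at $b=\gamma_k\sqrt N+O(1)$.

For general entries, compare with the matrix whose entries all have the law of $h_{12}$. The two values of $X_k$ differ only through walks with at most $k-1$ vertices. This difference is $O(Nb^{k-2})$, and it changes by $O(Nb^{k-3})$ when $b$ increases by one. Its contribution to $\Delta$ is therefore $O(b^{-3})$, so
\[
\Delta(b)=\frac{2C_k}d\Big(-\alpha_kx+\tfrac14\beta_ky+O(x^2+y^2)\Big).
\]
After enlarging $K$ and reducing $\varepsilon$, this is positive if $\alpha_k<0$. If $\alpha_k>0$, it has the sign of $b-\gamma_k\sqrt N$ whenever $|b-\gamma_k\sqrt N|\ge K-1$. This proves all the claims for $b\le\varepsilon N$.

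\emph{Wide bands.} By \eqref{MD} and Lemma \ref{sign}(a), $(\log M_k)'(c)$ is at most a negative constant times $(1-c)^2$ on $[\frac12,1)$. Lemma \ref{wide} then gives $\Delta(b)<0$ for $N/2\le b\le N-K$.

On $[\varepsilon,\frac12]$ the continuous function $M_k'$ vanishes exactly on $\mathcal C_k$. So, by Lemma \ref{wide}, all remaining critical points lie within $o(N)$ of $N\mathcal C_k$. Lemma \ref{sign} shows that $\mathcal C_k$ is finite, satisfies \eqref{window}, and omits $\frac25$ for $k\ge3$. There is a local maximum because $\Delta$ is positive near $\varepsilon N$ and negative near $N/2$.

If $k\le5$, then $\mathcal C_k=\{c_k\}$ and $M_k''(c_k)<0$ by Lemma \ref{sign}(d). Lemma \ref{wide} now gives $b=c_kN+O(1)$. For identically distributed entries, Lemma \ref{count}(a) shows that near $b=c_kN$, $X_k$ is a polynomial in $(N,b)$ with top-degree part $N^{k+1}\mathcal V_k(b/N)$. Thus $m_{2k}$ extends to a function of $c$ that converges to $M_k$ in $C^2$ near $c_k$. It is strictly concave there for large $N$, so $\Delta$ changes sign once.
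\end{proof}

\begin{remark}
Among the five rooted plane trees with three edges, only the three paths can have range above $2$, and the range is then $|U_1+U_2+U_3|$. Hence $T_3(L)=40L-\frac{87}2+\frac14(3-L)^4$ on $[2,3]$. The equation $D_3=0$ becomes $58-22L=(3-L)^3(L^2+1)$, whose root in $[\frac52,3]$ is $1/c_3=2.616\ldots$.
\end{remark}

\section{Other critical scales}\label{other}

The first critical point balances a bulk correction against a boundary correction. The balance shifts if we change the symmetry class or let the order of the moment grow.

\begin{theorem}\label{herm}
Let $(h_{ij})$ be a GUE matrix with $\E|h_{ij}|^2=1$, and fix $k\ge2$. There is $\zeta_k>0$, with $\zeta_2=\frac12$, such that the conclusions of Theorem \ref{main} for identically distributed entries hold with $\gamma_k\sqrt N$ replaced by $(\zeta_kN/\beta_k)^{1/3}$. In particular, for large $N$ there is no critical point with $b\asymp\sqrt N$.
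\end{theorem}

\begin{proof}
Wick's formula now involves only orientable gluings, and one of genus $g$ has $k+1-2g$ vertices. Let $C_k\zeta_k$ be the sum of the coefficients of $d^{k-2}$ in $P_\Gamma$ over gluings of genus one. Such gluings exist for $k\ge2$ and each coefficient is positive. For $k=2$ there is one, with a single vertex. Then \eqref{Phi} gives
\[
\Phi_k=1+\zeta_kx^2+\tfrac14\beta_ky+O(|x|^3+|xy|+|y|^2).
\]
With errors of the same form, $\Theta f=-2\zeta_kx^2+\frac14\beta_ky$ and $\Theta^2f=4\zeta_kx^2+\frac14\beta_ky$. As before, $\Theta f$ has exactly one zero in the narrow range, now at $d=2(\zeta_kN/\beta_k)^{1/3}+O(1)$. The argument for wide bands is unchanged, since the walks with $k+1$ vertices have the same weights.
\end{proof}

\begin{theorem}\label{grow}
Let the entries be real and identically distributed, with $\kappa>-1$ and $\E|h_{ij}|^p\le(\mu p)^p$ for all $p\ge1$. There are $A,\delta>0$, depending only on their law, such that the following holds for large $N$ and $2\le k\le N^\delta$. In the range $k^A\le b\le N/k^A$, $\Delta$ changes sign exactly once, and it does so at
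\[
b=\gamma_k\sqrt N+O(k^A)\asymp k^{1/8}\sqrt N .
\]
\end{theorem}

\begin{proof}
We may assume $\mu\ge1$. The F\"uredi--Koml\'os bound \cite[Lemma 2.1.23]{AGZ} states that there are at most $4^k(2k)^{6j}$ classes of closed walks with $2k$ steps and $k+1-j$ vertices that use every edge at least twice. Such a walk has at least $k-j$ edges, so at most $6j$ of its steps lie on edges used three or more times. Its weight is therefore at most $(2\mu k)^{6j}$ in modulus.

By Lemma \ref{count}(b), each class contributes at most $Ck^2|x|^j$ times its weight to the numerator of \eqref{Phi}, provided $|x|\le1/(4(k+1)^2)$ and $|y|\le1$. Sum over $j$ and use $4^k\le Ck^{3/2}C_k$. We find that $\Phi_k$ is analytic and bounded by $Ck^4$ for $|x|,|y|\le\varepsilon k^{-12}$, where $\varepsilon$ depends only on $\mu$.

By Cauchy's estimates, \eqref{Theta} holds for $x,y\le k^{-O(1)}$ with implied constants $k^{O(1)}$. By \eqref{alpha} and \eqref{beta}, $\alpha_k$ and $\beta_k$ lie between a positive constant and $k^{O(1)}$. The narrow-band argument thus applies with every constant replaced by a power of $k$, as long as $N$ exceeds a sufficiently large power of $k$.

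Finally, $q_n\asymp n^{-1/2}$. The ratio $\binom{2k}{k-n}/\binom{2k}k$ is at most $e^{-n^2/2k}$, and is bounded below for $n\le\sqrt k$. Hence $r_k\asymp k^{1/4}$, $\alpha_k\asymp k^{5/4}$ and $\beta_k\asymp k$, which gives $\gamma_k\asymp k^{1/8}$.
\end{proof}

\section{Conclusion}

For real entries with $\kappa>-1$, both critical scales of \cite{OS} appear in every even moment of order at least four for which the entries have bounded moments. The first is sensitive to the ensemble. It is absent from the fourth moment for random signs, where $\alpha_2=-\frac12$. It moves to $N^{1/3}$ for complex Gaussian entries, although the local transition is expected at $\sqrt N$ in both symmetry classes. So it cannot in general serve as a marker of that transition. The second does not depend on the entries, but it does depend on the moment. Two questions remain.
\begin{enumerate}
\item Is $\mathcal C_k$ a single point for every $k$, and is that point decreasing in $k$?
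\item Lemma \ref{range} equates the mean range of a labelled plane tree with a weighted count of maps on the projective plane. Is there a bijective proof?
\end{enumerate}

\section{Appendix}

All series below are formal in $t$. Let $g_k(x)$ be the sum, over rooted plane trees with $k$ edges, of the volume of the admissible labellings in $[0,L]$ with the root at $x$. These functions are continuous and piecewise polynomial on $[0,L]$, and we set them to zero elsewhere. Put
\[
g=\sum_{k\ge0}g_kt^k,\qquad Sf(x)=\int_{x-1}^{x+1}f,\qquad a(x)=t\,g(x)g(x+1).
\]
Decomposing at the root gives $1/g=1-tSg$ on $[0,L]$. Differentiating, we obtain the Volterra lattice equations
\begin{equation}\label{volt}
g'(x)=g(x)\big(a(x)-a(x-1)\big),\qquad a'(x)=a(x)\big(a(x+1)-a(x-1)\big).
\end{equation}
They hold on $(0,L)$ and $(0,L-1)$ respectively, away from the jumps of the right sides.

If steps up to $\ell$ are allowed, the total volume is $\ell^{k+1}T_k(L/\ell)$. Its derivative at $\ell=1$ is the total volume of the faces on which some edge has length $1$. By rerooting, this is $k$ times the contribution of the root edge. Cutting the root edge leaves two rooted trees, so
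\begin{equation}\label{euler}
(k+1)T_k-LT_k'=2k\,[t^k]\int_0^{L-1}a .
\end{equation}
Since $\sum_{k\ge1}T_kt^k=\int_0^L(g-1)=t\langle g,Sg\rangle$, it follows that
\begin{equation}\label{Dgen}
\sum_{k\ge1}\frac{D_k}{2k}t^k=(L-1)\int_0^L(g-1)-(2L-1)\int_0^{L-1}a .
\end{equation}

\begin{proof}[Proof of Lemma \ref{range}]
Take $L=\infty$. For large $x$, each coefficient of $g(x)$ equals that of $\mathsf C(2t)$, and each coefficient of $a(x)$ equals that of $s=t\,\mathsf C(2t)^2$. Since $2s=2t(1+2s)^2$, Lagrange inversion gives
\[
[t^k](2s)^n=2^k\,\frac nk\binom{2k}{k-n}.
\]
Let $J=\int_0^\infty(s-a)$. For large finite $L$ we have $T_k=2^kC_k(L-\E R_k)$, and the right side of \eqref{euler} is $2k[t^k]((L-1)s-2J)$. Comparing constant terms in $L$,
\[
2^k\binom{2k}k\E R_k=2k\,[t^k](s+2J).
\]
It therefore suffices to prove
\begin{equation}\label{goal}
s+2J=\frac12\sum_{n\ge1}\frac{q_n}n(2s)^n .
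\end{equation}

Let $v=a/s$, and write $f_j$ for $f(x+j)$. Define $\phi(x,z)$ for $x\ge0$ by
\[
\mathcal L\phi:=\phi_0-(1+z)\phi_1+zv_0\phi_2=0,
\]
with every $t$-coefficient of $\phi-1$ vanishing for large $x$. Backward recursion determines $\phi$ uniquely. Its $t$-coefficients are polynomials in $z$ and continuous in $x$, and $\phi=1+O(t)$. Expanding in $z$,
\[
\phi=1+z\,\psi(x)+O(z^2),\qquad \psi(x)=\sum_{n\ge0}\big(1-v(x+n)\big),\qquad J=s\int_0^1\psi .
\]

By \eqref{volt}, $\mathcal L\phi'=-szv_0(v_1-v_{-1})\phi_2$. The recursion at $x+2$ gives $\mathcal L(v_{-1}v_0\phi_2)=v_0(v_{-1}-v_1)\phi_2$. Hence $\phi'-sz(v_{-1}v_0\phi_2-\phi)$ is annihilated by $\mathcal L$. Its coefficients vanish for large $x$, so it is zero. On $(0,1)$ we have $v_{-1}=0$, and therefore
\begin{equation}\label{exp}
\phi(x,z)=e^{-szx}\phi(0,z)\quad(0\le x\le1).
\end{equation}
In particular $\psi(x)=\psi(0)-sx$ on $[0,1]$, and $2J=2s\psi(0)-s^2$.

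The Wronskian $W(x)=\phi(x,z)\phi(x+1,1/z)-z\phi(x+1,z)\phi(x,1/z)$ satisfies $W(x)=v(x)W(x+1)$, and it tends to $1-z$. By \eqref{exp},
\[
\phi(0,z)\,\phi(0,1/z)\,\frac{e^{-s/z}-ze^{-sz}}{1-z}=\prod_{n\ge0}v(n).
\]
Take logarithms and extract the coefficient of $z$. The first factor contributes $\psi(0)$, while the second factor and the right side contribute nothing. For $z=e^{i\xi}$, Euler's product for the sine shows that the third factor is
\[
e^{-s\cos\xi}\,\frac{\sin(\xi/2-s\sin\xi)}{\sin(\xi/2)}=e^{-s\cos\xi}\prod_{m\in\mathbb Z}\Big(1-\frac{2s\sin\xi}{\xi+2\pi m}\Big),
\]
the product being taken symmetrically. Expand the logarithm in $s$, and unfold the sum over $m$ in the Fourier coefficient. This gives
\[
\psi(0)=\frac s2+\sum_{n\ge1}\frac{(2s)^n}{2\pi n}\int_{-\infty}^\infty\Big(\frac{\sin\xi}\xi\Big)^n\cos\xi\,d\xi
=\frac s2+\frac12\sum_{n\ge1}\frac{q_{n+1}}{n+1}(2s)^n,
\]
where the last step is an integration by parts. Substituting in $2J=2s\psi(0)-s^2$ proves \eqref{goal}.
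\end{proof}

\begin{proof}[Proof of Lemma \ref{sign}(a)]
Let $\theta=L-1\in(0,1]$. By \eqref{Dgen}, $D_k=2k\sum_{i+j=k-1}B(g_i,g_j)$, where
\[
B(f,h)=\theta\langle f,Sh\rangle-(1+2\theta)\int_0^\theta f(x)h(x+1)\,dx .
\]
Products and the operator $S$ preserve the class of nonnegative functions on $[0,L]$ that are symmetric and unimodal about $L/2$. So the contribution of each tree to $g_i$ is a positive mixture of the indicators $\chi_u$ of $[u,L-u]$, $0\le u<L/2$. Since $L\le2$,
\begin{gather*}
\int\chi_u(x)\chi_v(x+1)\,dx=(\theta-u-v)_+,\\
\langle\chi_u,S\chi_v\rangle=(L-2u)(L-2v)-(\theta-u-v)_+^2 .
\end{gather*}
If $u+v\ge\theta$, then $B(\chi_u,\chi_v)\ge0$ trivially. Otherwise
\[
B(\chi_u,\chi_v)=u+v-\theta(u-v)^2\ge0 .
\]
The star contributes $\chi_0+\int_0^\theta(k-1)(1+u)^{k-2}\chi_u\,du$ to $g_{k-1}$. Pairing this with $g_0=\chi_0$ gives
\[
D_k\ge2k\int_0^\theta(u-\theta u^2)\,du\ge k\theta^2/3.\qedhere
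\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{sign}(b)]
Now let $\theta=L-2\in(0,\frac12]$ and $\lambda=(1-\theta)/\theta\ge1$. We solve \eqref{volt}, and then expand \eqref{Dgen} in a series $\tau$ that has positive coefficients.

The function $a$ is supported on $[0,1+\theta]$ and symmetric about its midpoint. By \eqref{volt}, it is constant on $[\theta,1]$, and $I=a(x)+a(x+1)$ is constant for $x\in[0,\theta]$. On the latter interval $a'=a(I-a)$ and $a(\theta/2)=I/2$. Together with $g'=ag$, this gives
\[
a(x)=\frac{I}{1+e^{-I(x-\theta/2)}},\qquad g(x)=g(\theta/2)\,\frac{1+e^{I(x-\theta/2)}}2\qquad(0\le x\le\theta).
\]
Put
\[
u=I\theta/4,\qquad\tau=\tanh u,\qquad\nu=u(1+\tau),\qquad\eta=2\lambda\nu .
\]
Then $a=2\nu/\theta$ on $[\theta,1]$, $\int_\theta^1a=\eta$, and $\int_0^{L-1}a=4u+\eta$. Also
\[
\tau=1-\frac{g(\theta/2)}{g(\theta)}=t\,g(\theta/2)\int_{1+\theta/2}^{1+\theta}g,
\]
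so $[t^k]\tau^n>0$ whenever $k\ge n\ge1$.

Let $G=g(1)=g(1+\theta)$. We have $g(\theta)=Ge^{-\eta}$ and $g(0)=Ge^{-\eta-2u}$, and evaluating $a(\theta)$ gives $tG^2=2\nu e^\eta/\theta$. Using $tGg(0)=a(0)=\frac I2(1-\tau)$, direct integration yields
\[
tG\int_\theta^1g=e^\eta-1,\qquad tG\int_0^\theta g=\tau+u(1-\tau^2)=1-Y,
\]
where $Y=(1-\tau)(1-\nu)$. The equation $1/g=1-tSg$ at $x=0$ and $x=1$, together with $\int_2^Lg=\int_0^\theta g$, now gives
\[
G=\frac{2e^\eta}{1-\tau}-Y,\qquad tG\int_0^Lg=G-Y .
\]
Therefore
\[
\int_0^Lg=\frac{G(G-Y)}{tG^2}=\frac\theta\nu\Big(\frac{2e^\eta}{(1-\tau)^2}-3(1-\nu)+Y^2e^{-\eta}\Big).
\]
Set $P_\pm=2(1-\tau)^{-2}\pm Y^2$, and expand the exponentials. The right side of \eqref{Dgen} becomes $\theta(1+\theta)\Omega$, where
\begin{equation}\label{Omega}
\begin{split}
\Omega={}&\frac{P_+-3}\nu+2\lambda(P_--1)+\sum_{n\ge2}\frac{(2\lambda)^n\nu^{n-1}}{n!}P_{(-1)^n}\\
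&-\frac{(1+\lambda)(3\lambda+5)}{\lambda+2}\,(4u+2\lambda\nu).
\end{split}
\end{equation}

We regard $\Omega$ as a series in $\tau$. We have $u=\tau+\frac13\tau^3+\cdots$ and $\nu=\tau+\tau^2+\frac13\tau^3+\cdots$, and from $\tau^3$ onwards their coefficients lie in $[0,\frac13]$. Moreover
\[
u(1-\tau^2)=\tau-Z,\qquad Y=1-2\tau+Z,\qquad Z=\sum_{j\ge1}\frac{2\tau^{2j+1}}{4j^2-1}.
\]
The coefficients of $Z$ are nonnegative and sum to $1$. It follows that
\[
Y^2=1-4\tau+4\tau^2+\tfrac43\tau^3-\tfrac83\tau^4+\cdots,
\]
with all later coefficients at most $\frac23$ in modulus. Thus $P_-=1+8\tau+2\tau^2+\cdots$ has nonnegative coefficients, and
\[
P_+=3+10\tau^2+\tfrac{28}3\tau^3+\tfrac{22}3\tau^4+\cdots
\]
has increasing coefficients from $\tau^4$ onwards. Hence
\[
\frac{P_+-3}\nu=\frac1{1-Z/\tau}\cdot\frac{(1-\tau)(P_+-3)}\tau=\frac{10\tau-\frac23\tau^2-2\tau^3+\cdots}{1-Z/\tau},
\]
where the omitted coefficients of the numerator are nonnegative. The series $1/(1-Z/\tau)$ is even, and its coefficients form a renewal sequence, so they lie in $[0,1]$. Every coefficient of $(P_+-3)/\nu$ is therefore at least $-2$.

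From \eqref{Omega} we read off $[\tau^0]\Omega=[\tau^1]\Omega=0$ and
\[
[\tau^2]\Omega=\frac43\lambda^3-\frac23-\frac{2\lambda}{\lambda+2}.
\]
This vanishes at $\lambda=1$ and is positive for $\lambda>1$. For $n\ge3$, the term $2\lambda^2\nu P_+$ contributes at least $14\lambda^2$ to $[\tau^n]\Omega$, so
\[
[\tau^n]\Omega\ge-2+14\lambda^2-\tfrac23(1+\lambda)(3\lambda+5)=12\lambda^2-\tfrac{16}3(\lambda+1)>0 .
\]
Substituting the series $\tau(t)$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{sign}(c)]
By \eqref{TR} and Lemma \ref{range}, $T_k/T_k'=L-\E(R_k\mid R_k\le L)\ge L-r_k$. Hence
\[
D_k/T_k'\le(k-1)r_k-\beta_kL,
\]
which is the first claim. By \eqref{beta},
\[
\frac{(k-1)r_k}{\beta_k}\le\sqrt k+\frac32+\frac1{\sqrt k-1}<\sqrt k+4 .
\]
It remains to treat $L\ge30$ and $k>(L-4)^2$. We do this for each tree $\Gamma$ separately.

Let $\ell=3L/5$, and let $f(x)=\sqrt{2/\ell}\,\sin(\pi x/\ell)$ on $[0,\ell]$, extended by zero. Then
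\[
\omega:=\langle f,Sf\rangle=2-\frac12\int_{-1}^1\|f(\cdot+y)-f\|_2^2\,dy\ge2\Big(1-\frac{\pi^2}{6\ell^2}\Big).
\]
Consider the stationary Markov chain indexed by $\Gamma$ in which each edge has joint density $f(x)f(y)\mathbf 1_{|x-y|\le1}/\omega$. Its vertex density is $p=fSf/\omega\le4/(\ell\omega)$. Its entropy equals
\[
-\int p\log p+k\Big(\log\omega+\int p\log\frac p{f^2}\Big)\ge\log\frac{\ell\omega}4+k\log\omega .
\]
The entropy is at most the logarithm of the volume of the support, so $V_\Gamma(\ell)\ge\ell\omega^{k+1}/4$.

We also have $V_\Gamma(L)\le2^kL$, and $V_\Gamma$ is log-concave by the Brunn--Minkowski inequality. Since $\log(2/\omega)\le4.6/L^2$ for $L\ge30$,
\[
\frac{LV_\Gamma'(L)}{V_\Gamma(L)}\le\frac52\log\frac{V_\Gamma(L)}{V_\Gamma(\ell)}\le\frac52\log\frac{10}3+\frac{11.5(k+1)}{L^2}\le3.03+\frac{11.5k}{L^2}.
\]
This is less than $1+k/(2L)$, because $k(L-23)/(2L^2)>\frac72(\frac{26}{30})^2>2.03$. Summing over $\Gamma$ gives $LT_k'<(1+\frac k{2L-1})T_k$, that is, $D_k<0$.
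\end{proof}

\begin{proof}[Proof of Lemma \ref{sign}(d)]
Taking top-degree parts in Lemma \ref{count}(a) shows that $T_k$ is a polynomial between consecutive integers. If $D_k$ vanished on an interval, $T_k$ would be a positive multiple of $(2L-1)^k/L^{k-1}$ there, which is impossible for $k\ge2$. With (c), this proves finiteness.

Let $k\le5$. By (a)--(c) and the table in the introduction, $D_k$ has a zero, and all its zeros in $L>1$ lie in $[\frac52,3)$. At a zero, differentiation gives
\[
L(2L-1)D_k'=L^2(2L-1)^2T_k''-k(k-1)T_k .
\]
It suffices to show that the right side is negative on $[\frac52,3)$, for then every zero is a simple downward crossing and there can be only one.

The density of $U_1+\dots+U_n$ is
\[
p_n(L)=\frac1{2^n(n-1)!}\sum_j(-1)^j\binom nj(n-2j-L)_+^{n-1}.
\]
A path of length $n$ has $2n$ corners at which to attach trees, and there are $2k$ rootings. So the rooted plane trees with $k$ edges contain, in total, $2k[u^{k-n}]\mathsf C(u)^{2n}=2n\binom{2k}{k-n}$ ordered pairs of vertices at distance $n$. A union bound over the pair attaining the range shows that, for $L>2$, the density of $R_k$ is at most the nonincreasing function
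\[
\varpi_k(L)=\frac2{C_k}\sum_{n=3}^kn\binom{2k}{k-n}p_n(L).
\]
Also $\E(L-R_k)_+\ge L-r_k>L-\frac32$. By \eqref{TR}, it is enough that $\varpi_k\Lambda<k(k-1)$ on $[\frac52,3]$, where
\[
\Lambda(L)=\frac{L^2(2L-1)^2}{L-\frac32}.
\]
On this interval $\Lambda$ is increasing, with $\Lambda(2.6)<109$ and $\Lambda(3)=150$. We have $\varpi_2=0$, $\varpi_3(2.5)<0.02$ and $\varpi_4(2.5)<0.074$, which settles $k\le4$. For $k=5$, use $\varpi_5(2.5)<0.18$ on $[2.5,2.6]$ and $\varpi_5(2.6)<0.13$ on $[2.6,3]$. Both products are less than $20$.
\end{proof}

\end{document}
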